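\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[Identifying two MNLs]{A short proof of identifiability for mixtures of two multinomial logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Tang states that a mixture of two multinomial logits (MNL) on $n\ge3$ items, with a known mixing weight, is identifiable outside an algebraic variety. The existing proofs use resultants or Gr\"obner bases, together with computer algebra. We give a proof by hand: a second solution is a common eigenvector of two $2\times2$ matrices, so their commutator is singular. By a separate elementary argument, we show that for $n\ge4$ the exceptional set is empty, as Tang conjectured, and that the mixing weight need not be known.
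\end{abstract}

\maketitle

%---------------------------------------------------------------
\section{Introduction}

The subject of this paper is whether the choices made by a population with two types of users determine the preferences of each type. In the \emph{multinomial logit} model \cite{Luce}, or \emph{MNL}, each item of a universe $[n]=\{1,\dots,n\}$ carries a positive weight. A user is shown a nonempty \emph{slate} $T\subseteq[n]$, and picks from it with probabilities proportional to the weights. Mixtures of such models are a standard tool in discrete choice, in part because they approximate all random utility models \cite{MT00}.

Let $\Delta_{n-1}$ be the set of vectors in $\mathbb R^n$ with positive entries summing to $1$, and write $a(T)=\sum_{i\in T}a_i$. For $a,b\in\Delta_{n-1}$, $\mu\in(0,1)$ and $\nu:=1-\mu$, the \emph{$2$-MNL} $(a,b,\mu)$ has choice probabilities
\begin{equation}\label{eq:model}
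D_T(i)=\mu\,\frac{a_i}{a(T)}+\nu\,\frac{b_i}{b(T)},\qquad i\in T.
\end{equation}
Two $2$-MNLs \emph{agree} if they have the same $D_T$ for every slate $T$.

Chierichetti, Kumar and Tomkins \cite{CKT18} proved that uniform mixtures ($\mu=1/2$) on three or more items are identifiable up to the order of the components. They also showed that this can fail for non-uniform mixtures on three items. The main theorem of Tang \cite[Theorem 1.1]{Tang20} confines such failures to an algebraic variety. Our aim is a simple proof of that theorem, in the following form.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\mu\in(0,1)$. There is a polynomial $R_n$, not identically zero on $\Delta_{n-1}\times\Delta_{n-1}$, with the following property. If $(a,b,\mu)$ and $(a',b',\mu)$ agree and $R_n(a,b)\ne0$, then
\[
(a',b')=(a,b),\qquad\text{or}\qquad \mu=1/2\ \text{ and }\ (a',b')=(b,a).
\]
\end{theorem}

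Two points are made explicit here that are not in the statement in \cite{Tang20}. The first is that $R_n$ does not vanish identically, which is what gives the exceptional set measure zero. The second is the exchange of components at $\mu=1/2$, without which no such $R_n$ exists.

Tang also conjectured that there are no exceptions at all once $n\ge4$, and asked about an unknown mixing weight. Our second result answers both questions.

\begin{theorem}\label{thm:four}
Let $n\ge4$ and $\mu,\mu'\in(0,1)$. If $(a,b,\mu)$ and $(a',b',\mu')$ agree, then either $a=b=a'=b'$, or $(a',b',\mu')$ is one of $(a,b,\mu)$ and $(b,a,1-\mu)$.
\end{theorem}

So one may take $R_n=1$ for $n\ge4$. Moreover, the $k$-identifiability assumption behind the learning algorithm of \cite{Tang20} holds with $k=4$. We do not revisit the algorithm itself. The proofs of the two theorems are independent of each other, and neither uses any cited result.

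Section \ref{sc2} compares our argument with the earlier ones. Section \ref{sc3} proves Theorem \ref{thm:main} for three items. Section \ref{sc4} deduces the general case and then proves Theorem \ref{thm:four}. Section \ref{sc5} concludes.

%---------------------------------------------------------------
\section{Existing proofs and comparison}\label{sc2}

Tang \cite{Tang20} writes all the unknown weights as rational functions of one of them, treating vanishing denominators separately. This leads to quartic equations. The known root is divided out, and $R_n$ is built from the $6\times6$ Sylvester determinants of the remaining cubics. These are computed with \texttt{Mathematica}, and the simpler of the polynomials proposed for $n\ge4$ has more than $400{,}000$ terms. The paper does not examine for which $\mu$ they are nonzero.

Zhang, Zhang, Loh and Liang \cite[Proposition C.7]{ZZLL22} prove that the exceptional set has measure zero for $n\ge3$, up to exchange when $\mu=1/2$. They derive a criterion from the semicontinuity of Hilbert polynomials, and verify it by Gr\"obner basis computations in \texttt{Magma}. They also obtain generic identifiability for $n\ge4$ with an unknown mixing weight. A generic result with an unknown weight appears as well in a preprint of Suleymanov \cite{Sul26}, which we cite from memory and have not been able to compare in detail.

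Our proof of Theorem \ref{thm:main} solves no polynomial equation, and needs neither algebraic geometry nor a computer. With the true weights as origin, the problem on three items consists of three quadratic equations in two unknowns, with no constant terms. A $2\times2$ commutator eliminates both unknowns at once. To see that its determinant is not identically zero, we evaluate it at a common pole of the three pairwise choice probabilities, where each equation splits into linear factors.

Several ingredients are borrowed. The linear substitution supplied by the full slate is also the first step in \cite{Tang20}, and passing from triples to $n$ items goes back to \cite{CKT18}. Testing at a single parameter, which need not be admissible, is part of the method of \cite{ZZLL22}. Reading solutions of polynomial equations as eigenvectors is classical \cite[Chapter 2]{CLO05}, as is detecting common eigenvectors by commutators \cite{She84}.

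%---------------------------------------------------------------
\section{Identifiability on the $3$-item universe}\label{sc3}

We begin with the linear algebra. Let $Q=(Q_1,Q_2,Q_3)^{\top}$ consist of polynomials in $z=(x,y)^{\top}$ of degree at most $2$, with no constant terms. Write
\[
Q=K\,m(z)-Lz,\qquad m(z):=(x^2,\,xy,\,y^2)^{\top},
\]
where $K$ is a $3\times3$ matrix and $L$ is a $3\times2$ matrix. Let $A$ consist of the first two rows of $\adj(K)L$, and $B$ of the last two, where $\adj$ denotes the adjugate. Set
\[
\delta:=\det K,\qquad W:=\det(AB-BA).
\]
Both are polynomials in the coefficients of $Q$. Finally, put $h:=(x,\,y,\,-x-y)$.

\begin{lemma}\label{lem:comm}
\leavevmode
\begin{itemize}
\item[(i)] If $Q(z)=0$ for some $z\ne0$, then $W=0$.
\item[(ii)] If each $Q_j$ is a nonzero constant multiple of $h_j(h_j-c_j)$, with $c_j\in\mathbb R$, then $\delta\ne0$ and
\[
W=\tfrac18\,\delta^4\,(c_1+c_2)(c_1+c_3)(c_2+c_3)(c_1+c_2+c_3).
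\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Multiplying $Lz=K\,m(z)$ by $\adj(K)$ gives $Az=\delta x\,z$ and $Bz=\delta y\,z$. Hence $(AB-BA)z=0$.

(ii) The forms $x^2$, $y^2$, $(x+y)^2$ are linearly independent, so $\delta\ne0$. Row reduction turns $Q=0$ into
\[
x^2=c_1x,\qquad xy=ux+vy,\qquad y^2=c_2y,
\]
where $u=-(c_1+c_3)/2$ and $v=-(c_2+c_3)/2$. The right sides give the rows of $K^{-1}L$. Therefore
\[
A=\delta\begin{pmatrix}c_1&0\\u&v\end{pmatrix},\quad
B=\delta\begin{pmatrix}u&v\\0&c_2\end{pmatrix},\quad
AB-BA=\delta^2\begin{pmatrix}-uv&v(c_1-v)\\u(u-c_2)&uv\end{pmatrix}.
\]
Thus $W=\delta^4uv\,(c_1c_2-c_1u-c_2v)$, and the last factor is $\frac12(c_1+c_2)(c_1+c_2+c_3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} ($n=3$)]
Read indices modulo $3$. Item $j+1$ is chosen from the slate $[3]\setminus\{j\}$ with probability $N_j/G_j$, where
\[
N_j(a,b)=\mu a_{j+1}(1-b_j)+\nu b_{j+1}(1-a_j),\qquad G_j(a,b)=(1-a_j)(1-b_j).
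\]
Agreement on the full slate says that $a'=a+\nu h$ and $b'=b-\mu h$ for some $h=(x,y,-x-y)$. Agreement on the three pairs then says that
\begin{equation}\label{eq:Q}
Q_j:=N_j(a,b)\,G_j(a+\nu h,\,b-\mu h)-G_j(a,b)\,N_j(a+\nu h,\,b-\mu h)
\end{equation}
vanishes for $j=1,2,3$. Each $Q_j$ has degree at most $2$ in $z=(x,y)^\top$ and no constant term, and its coefficients are polynomials in $(a,b)$. Define
\[
R_3:=W\quad\text{if }\mu\ne1/2,\qquad R_3:=\delta\quad\text{if }\mu=1/2.
\]

Suppose that $R_3(a,b)\ne0$. If $\mu\ne1/2$, then $h=0$ by Lemma \ref{lem:comm}(i). If $\mu=1/2$, put $w=(a_1-b_1,\,a_2-b_2)^\top$. Replacing $w+z$ by its negative exchanges $a+h/2$ and $b-h/2$, which leaves \eqref{eq:Q} unchanged. So $Q$ is even in $w+z$, and hence $Q=K\bigl(m(w+z)-m(w)\bigr)$. As $K$ is invertible, $Q=0$ gives $w+z=\pm w$. That is, $(a',b')$ is $(a,b)$ or $(b,a)$.

It remains to show that $R_3$ is not identically zero on $\Delta_2\times\Delta_2$. This set is open in the affine space $\sum a_i=\sum b_i=1$, so it suffices to find one point of that space where $R_3\ne0$. Take
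\[
a=(1,1,-1),\qquad b=(\tau,-\tau,1),\qquad \tau:=2/\nu>2.
\]
Here $G_1=G_2=G_3=0$, while $N_1=\mu(1-\tau)$, $N_2=-\mu(1+\tau)$ and $N_3=2\nu\tau$ are nonzero. So \eqref{eq:Q} becomes $Q_j=-\mu\nu N_j\,h_j(h_j-c_j)$, with
\[
c_1=\frac{\tau-1}{\mu},\qquad c_2=-\frac{\tau+1}{\mu},\qquad c_3=\frac2\nu=\tau.
\]
We have $c_1+c_2<0$, $c_1+c_3>0$ and $c_2+c_3<0$, while $c_1+c_2+c_3=2/\nu-2/\mu$. By Lemma \ref{lem:comm}(ii), $\delta\ne0$ for every $\mu$, and $W\ne0$ for every $\mu\ne1/2$.
\end{proof}

%---------------------------------------------------------------
\section{Identifiability on the $n$-item universe}\label{sc4}

The general case of Theorem \ref{thm:main} follows by restriction to triples.

\begin{proof}[Proof of Theorem \ref{thm:main} (general $n$)]
Let $T_k=\{1,2,k\}$, and let $a^k,b^k\in\Delta_2$ be the normalized restrictions of $a,b$ to $T_k$. With $\ell=\deg R_3$, set
\[
R_n(a,b):=(a_1b_2-a_2b_1)\prod_{k=3}^n\Bigl[a(T_k)^{\ell}\,b(T_k)^{\ell}\,R_3(a^k,b^k)\Bigr].
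\]
The first factor and each bracket are polynomials, none identically zero on $\Delta_{n-1}\times\Delta_{n-1}$. The same is therefore true of $R_n$.

Suppose that $R_n(a,b)\ne0$. By the case $n=3$, the normalized restriction of $(a',b')$ to each $T_k$ is $(a^k,b^k)$, or possibly $(b^k,a^k)$ if $\mu=1/2$. Since $a_1/a_2\ne b_1/b_2$, the value of $a'_1/a'_2$ selects the same alternative for all $k$. This fixes all the ratios $a'_i/a'_1$ and $b'_i/b'_1$, and the conclusion follows.
\end{proof}

We turn to Theorem \ref{thm:four}. The idea is to measure both components against the observed distribution $p:=D_{[n]}=\mu a+\nu b$. Put $r_i:=(a_i-b_i)/p_i$, so that
\begin{equation}\label{eq:ab}
a_i=p_i(1+\nu r_i),\qquad b_i=p_i(1-\mu r_i),\qquad \sum_{i=1}^np_ir_i=0.
\end{equation}
For a slate $T$, define
\[
\rho_T:=\frac1{p(T)}\sum_{i\in T}p_ir_i,\qquad
\gamma_T:=\frac{\mu\nu\rho_T}{(1+\nu\rho_T)(1-\mu\rho_T)}.
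\]
The factors in the last denominator are $a(T)/p(T)$ and $b(T)/p(T)$, so they are positive. We abbreviate $\gamma_{[n]\setminus\{j\}}$ to $\gamma_j$. Since $\rho_{[n]\setminus\{j\}}=-p_jr_j/(1-p_j)$, we have $\gamma_j=0$ if and only if $r_j=0$. Primes denote the same quantities for $(a',b',\mu')$.

\begin{lemma}\label{lem:diff}
If $(a,b,\mu)$ and $(a',b',\mu')$ agree, then $p'=p$, and for every slate $T$,
\begin{equation}\label{eq:diff}
\gamma_T\,(r_i-r_k)=\gamma'_T\,(r'_i-r'_k)\qquad\text{for all } i,k\in T.
\end{equation}
\end{lemma}

\begin{proof}
The full slate gives $p'=p$. By \eqref{eq:model} and \eqref{eq:ab},
\begin{equation}\label{eq:DT}
\frac{p(T)}{p_i}\,D_T(i)=\mu\,\frac{1+\nu r_i}{1+\nu\rho_T}+\nu\,\frac{1-\mu r_i}{1-\mu\rho_T}=1-\gamma_T\,(r_i-\rho_T).
\end{equation}
The left side is the same for both models. Subtract the identities for $i$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
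If $r=r'=0$, then all four weight vectors equal $p$. By symmetry we may thus assume that $r\ne0$. Then $r$ takes both signs, by \eqref{eq:ab}.

\smallskip
\emph{Step 1: $r'=tr$ for some $t\ne0$.}
Take a positive entry of $r$, a negative entry, and any third entry. The third differs from at least one of the first two, so we can label the items to have $r_1\ne0$ and $r_2\ne r_3$. Apply \eqref{eq:diff} on $[n]\setminus\{1\}$. It shows that $\gamma'_1\ne0$, and that, with $t:=\gamma_1/\gamma'_1\ne0$, the vector $e:=r'-tr$ satisfies $e_2=\dots=e_n$.

Next apply \eqref{eq:diff} on $[n]\setminus\{4\}$. Items $2,3$ give $\gamma_4=t\gamma'_4$. If $\gamma_4=0$, then $r_4=r'_4=0$, so $e_2=\dots=e_n=0$. If $\gamma_4\ne0$, then items $1,2$ give $e_1=e_2$. In both cases $\sum_ip_ie_i=0$ forces $e=0$.

\smallskip
\emph{Step 2: two useful slates.}
Call $T$ \emph{useful} if $r$ is not constant on $T$ and $\rho_T\ne0$. We claim that there are two useful slates with different values of $\rho_T$. Choose $i,k$ with $r_i>0>r_k$. Then $\rho_{[n]\setminus\{i\}}<0<\rho_{[n]\setminus\{k\}}$, so these two slates serve unless $r$ is constant on one of them. Suppose then that $r$ equals $s$ on $[n]\setminus\{j\}$, where necessarily $s\ne r_j$. For $T\ni j$,
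\[
\rho_T=s+\frac{p_j(r_j-s)}{p(T)}
\]
is strictly monotone in $p(T)$, and it vanishes at $T=[n]$. As $n\ge4$, two nested slates of sizes $2$ and $3$ containing $j$ prove the claim.

\smallskip
\emph{Step 3: $t=\pm1$.}
On a useful slate, Step 1 and \eqref{eq:diff} give $\rho'_T=t\rho_T$ and $\gamma_T=t\gamma'_T$. After cancelling $\rho_T$, we find that $\rho=\rho_T$ satisfies
\begin{equation}\label{eq:quad}
\mu\nu\,(1+t\nu'\rho)(1-t\mu'\rho)=t^2\mu'\nu'\,(1+\nu\rho)(1-\mu\rho).
\end{equation}
The two sides are quadratics in $\rho$ with the same leading coefficient. They coincide at two points by Step 2, so they are identical. Comparing roots gives $\{t\nu',-t\mu'\}=\{\nu,-\mu\}$. If $t>0$, then $t\nu'=\nu$ and $t\mu'=\mu$, so $t=1$ and $\mu'=\mu$. If $t<0$, then $t\nu'=-\mu$ and $t\mu'=-\nu$, so $t=-1$ and $\mu'=\nu$. By \eqref{eq:ab}, $(a',b')$ is $(a,b)$ in the first case and $(b,a)$ in the second.
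\end{proof}

The bound $n\ge4$ is sharp for every $\mu\ne1/2$, even when $\mu'=\mu$. On three items, take $p$ uniform and $\rho>0$ small, and define two models through \eqref{eq:ab} by
\[
r=\rho\,(4,-2,-2),\qquad r'=tr,\qquad t=-\frac1{1+(\nu-\mu)\rho}.
\]
Then \eqref{eq:quad} holds and $\rho_{\{1,2\}}=\rho_{\{1,3\}}=\rho$, so by \eqref{eq:DT} the models have the same distribution on these two slates. On every other slate, the right side of \eqref{eq:DT} is $1$ for both models. Hence they agree, although $r'\ne r$. In particular, $R_3$ cannot be taken constant when $\mu\ne1/2$.

%---------------------------------------------------------------
\section{Conclusion}\label{sc5}

Generic identifiability of a mixture of two MNLs comes down to a $2\times2$ commutator and its value at one point. From four items on, a mixture of two distinct MNLs is always identifiable up to exchange, together with its mixing weight. Two questions are left open by these arguments:
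\begin{enumerate}
\item[(i)] Can the proof of Theorem \ref{thm:four} be made quantitative, so as to bound the number of samples needed when $\mu$ is unknown?
\item[(ii)] How many items are needed to identify a mixture of three or more MNLs?
\end{enumerate}

\end{document}
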